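# A Short Proof of Convergence for Bethel's Allocation Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bethel (1986) allocates a stratified sample under $p$ variance constraints by a cyclic sequence of line searches. His main theorem says that the iterates converge to the allocation of least cost. This paper gives a short, self-contained proof in his setting: positive unit costs, nonnegative variance coefficients, real sample sizes without stratum bounds, and exact line searches. The proof uses one derivative, one expanded square and the Cauchy–Schwarz inequality. It also shows that after $r$ cycles the cost of the iterate is at least $r/(p+r)$ times the optimal cost, whatever the data.

Keywords: Multivariate allocation, stratified sampling, cyclic line search, rate of convergence.

## SUMMARY

Each step of Bethel's algorithm gives an allocation which meets the constraint just visited and costs no more than the optimum. Enlarging a sample never raises a variance. If every stratum is given the largest sample size it received during one cycle, all the constraints are therefore met at once, and the resulting allocation costs at least as much as the optimum. The optimal cost is thus trapped between two numbers. These numbers come together because the steps of the algorithm become small. The paper turns this observation into a proof.

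## INTRODUCTION

In a survey with several variables, the cheapest allocation that attains a prescribed precision for each of them must in general be found by iteration. Bethel (1986) proposed a simple method and stated its convergence as his Theorem 4. His argument rests on three auxiliary theorems, which draw on the Kuhn–Tucker theorem and on results of Kokan and Khan (1967). The step from these theorems to the limit of the iterates is only indicated. Bethel (1989) returned to the problem, again using the Kuhn–Tucker theorem.

Two lines of work in optimization are close to this one. The method can be read as an instance of the scheme of Haugazeau (1968), extended by Combettes (2000), in which each iterate is optimal for just two constraints. From that literature I take the idea that a bounded, increasing objective forces the steps to be small. The usual proofs then pass to cluster points and show that these are feasible. The method is also an instance of the polyhedral coordinate descent of Mazumder and Wang (2023), who prove an $O(1/r)$ rate over $r$ cycles for convex objectives with a Lipschitz gradient. That hypothesis fails here if a stratum has variance zero for one variable and positive variance for another. Pang (2015) gives rates for a generalized Haugazeau scheme under smoothness, strong convexity and a regularity condition on the constraints.

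The proof below replaces the cluster-point argument with one explicit feasible allocation, the stratum-by-stratum maximum over a cycle. Taking such a maximum of the single-variable allocations is a familiar practical shortcut (see Tam, 2026), but I have not seen it applied to the iterates to prove convergence. With it, no subsequences, multipliers or smoothness constants are needed, and no outside result is used beyond elementary calculus and the Cauchy–Schwarz inequality.

Suppose there are $L$ strata with unit costs $c_i>0$. In terms of the reciprocal sample sizes $x_i\in(0,\infty]$, Bethel's problem is to minimize $\sum_i c_i/x_i$ subject to

$$\sum_{i=1}^L a_{ji}x_i\le 1,\qquad 1\le j\le p. \tag{1}$$

Each $a_j=(a_{j1},\dots,a_{jL})'$ is a nonzero vector of nonnegative coefficients, and $0\cdot\infty=0$. As in his theorem, no integrality conditions or stratum bounds are imposed.

It is easier to work with the sample sizes themselves. An *allocation* is a vector $y\in[0,\infty)^L$, corresponding to $x_i=1/y_i$. Cost and distance are measured by

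$$C(y)=\sum_i c_iy_i,\qquad \|y-z\|=\sum_i c_i|y_i-z_i|.$$

Say that $y$ *meets* a nonnegative vector $a$ if

$$\sum_i \frac{a_i}{y_i}\le 1,$$

where $0/0=0$ and $t/0=\infty$ for $t>0$. Then $y$ is *feasible* for (1) when it meets every $a_j$. A feasible allocation also meets every point of the convex hull $K$ of $a_1,\dots,a_p$.

The next section recalls the algorithm, and the third contains the whole proof. The fourth draws out an error bound and a stopping rule.

## THE ALGORITHM

For a nonzero vector $a\ge0$ put

$$g(a)=\sum_i (c_ia_i)^{1/2},\qquad m_i(a)=g(a)\,(a_i/c_i)^{1/2}. \tag{2}$$

The vector $m(a)$ is the classical optimum allocation for the single constraint $a$, and its cost is $C(m(a))=g(a)^2$. The algorithm looks in $K$ for the single constraint that is most expensive to meet.

Let $a^{(1)}$ be one of the $a_j$, or any other point of $K$. Let $j_n\in\{1,\dots,p\}$ satisfy $j_n\equiv n+1 \pmod p$, and choose

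$$a^{(n+1)}\ \text{ to maximize } g \text{ on the segment from } a^{(n)} \text{ to } a_{j_n}. \tag{3}$$

Every $a^{(n)}$ lies in $K$. Any $p$ consecutive steps visit all the constraints and will be called a *cycle*. Write

$$m^{(n)}=m(a^{(n)}),\qquad x_i^{(n)}=1/m_i^{(n)}.$$

Rule (3) is Bethel's formula (10), and $x^{(n)}$ is the point of tangency in his formula (6), including its infinite coordinates.

## CONVERGENCE OF THE ALGORITHM

Let $x^*$ be an optimal solution of (1), let $m^*$ be the corresponding allocation, and put $C^*=C(m^*)$. Bethel takes the existence and uniqueness of $x^*$ from Kokan and Khan (1967). Both are recovered in a remark at the end of this section.

Two facts are needed. Their proofs follow that of the theorem.

**Lemma 1.** *If an allocation $y$ meets a nonzero vector $a\ge0$, then $C(m(a))\le C(y)$ and*

$$\|y-m(a)\|^2\le C(y)\,\bigl[C(y)-C(m(a))\bigr].$$

**Lemma 2.** *If $b$ maximizes $g$ on a convex set $S\subseteq K$, then $m(b)$ meets every $a\in S$.*

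Lemma 1 converts a small difference in cost into a small distance. Lemma 2, applied to the segment in (3), says that $m^{(n+1)}$ meets both $a^{(n)}$ and $a_{j_n}$.

**Theorem** (Bethel's Theorem 4). *For any $a^{(1)}\in K$, the iterates of (3) satisfy $m^{(n)}\to m^*$. Equivalently, $x_i^{(n)}\to x_i^*$ in $(0,\infty]$ for every $i$.*

**Proof:** Put $\delta_n=C^*-C(m^{(n)})$. Both $m^*$ and $m^{(n+1)}$ meet $a^{(n)}$, the first because it is feasible and the second by Lemma 2. Two applications of Lemma 1 give $0\le\delta_{n+1}\le\delta_n$ and

$$\|m^*-m^{(n)}\|^2\le C^*\delta_n,\qquad \|m^{(n+1)}-m^{(n)}\|^2\le C^*(\delta_n-\delta_{n+1}). \tag{4}$$

Now define

$$y_i^{(n)}=\max\bigl\{m_i^{(n+1)},\dots,m_i^{(n+p)}\bigr\}. \tag{5}$$

By Lemma 2 each $a_j$ is met by one of $m^{(n+1)},\dots,m^{(n+p)}$, and hence by the larger allocation $y^{(n)}$. So $y^{(n)}$ is feasible and $C^*\le C(y^{(n)})$. Also, $y_i^{(n)}-m_i^{(n)}$ is at most $\sum_{k=n}^{n+p-1}|m_i^{(k+1)}-m_i^{(k)}|$. Therefore

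$$\delta_n\;\le\; C(y^{(n)})-C(m^{(n)})\;\le\;\sum_{k=n}^{n+p-1}\|m^{(k+1)}-m^{(k)}\|\;\le\;\bigl[pC^*(\delta_n-\delta_{n+p})\bigr]^{1/2}, \tag{6}$$

where the last step uses (4) and the Cauchy–Schwarz inequality. The sequence $\delta_n$ is nonincreasing and nonnegative, so the right side of (6) tends to $0$. Hence $\delta_n\to0$, and (4) gives $m^{(n)}\to m^*$. ∎

It remains to prove the lemmas. The first is a form of the classical formula for the loss caused by departing from an optimum allocation (Cochran, 1977, Section 5A.1). The second is the first-order condition for a maximum.

**Proof of Lemma 1:** Write $m=m(a)$ and $G=C(m)$, so that $c_im_i^2=Ga_i$ by (2). If $y_i=0$, then $a_i=0$ and $m_i=0$, and such strata may be left out of every sum. Expanding the square,

$$\sum_i \frac{c_i(y_i-m_i)^2}{y_i}=C(y)-2G+G\sum_i\frac{a_i}{y_i}\le C(y)-G.$$

Thus $G\le C(y)$, and by the Cauchy–Schwarz inequality

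$$\|y-m\|^2\le\Bigl(\sum_i c_iy_i\Bigr)\Bigl(\sum_i\frac{c_i(y_i-m_i)^2}{y_i}\Bigr)\le C(y)\,[C(y)-G].\qquad ∎$$

**Proof of Lemma 2:** For $a\in S$ and $0<s\le1$,

$$0\ge\frac{g(b+s(a-b))-g(b)}{s}=\sum_i c_i^{1/2}\,\frac{(b_i+s(a_i-b_i))^{1/2}-b_i^{1/2}}{s}.$$

As $s\downarrow0$, the $i$-th term tends to

$$\frac12\Bigl[g(b)\,\frac{a_i}{m_i(b)}-(c_ib_i)^{1/2}\Bigr].$$

For $b_i>0$ this is the ordinary derivative, since $(c_i/b_i)^{1/2}=g(b)/m_i(b)$. For $b_i=0$ the term is $(c_ia_i/s)^{1/2}$, whose limit is $0$ if $a_i=0$ and $+\infty$ otherwise, in agreement with the conventions for division by zero. No limit is $-\infty$, so the limits may be added:

$$0\ge \frac{g(b)}{2}\Bigl[\sum_i\frac{a_i}{m_i(b)}-1\Bigr].$$

Since $g(b)>0$, the allocation $m(b)$ meets $a$. ∎

**Remark.** The continuous function $g$ attains its maximum on $K$ at some point $a^*$. By Lemma 2, $m(a^*)$ is feasible. Every feasible $y$ meets $a^*$, so by Lemma 1 it costs at least as much as $m(a^*)$, with equality only if $y=m(a^*)$. Hence the optimum exists, is unique, and equals $m(a^*)$. This also yields Bethel's Theorems 2 and 3.

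## IMPLEMENTING THE ALGORITHM

Inequality (6) tells how many cycles suffice for a given accuracy.

**Corollary.** *For the iterates of (3), if $r\ge0$ is an integer and $n\ge rp+1$, then*

$$\frac{r}{p+r}\,C^*\le C(m^{(n)})\le C^*,\qquad \|m^{(n)}-m^*\|\le C^*\Bigl(\frac{p}{p+r}\Bigr)^{1/2}.$$

**Proof:** The recursion (6) is solved in the way that is standard for cyclic methods (see Beck and Tetruashvili, 2013). If $\delta_n=0$ there is nothing to prove. Otherwise, whenever $k+p\le n$,

$$\frac1{\delta_{k+p}}-\frac1{\delta_k}\ge\frac{\delta_k-\delta_{k+p}}{\delta_k^2}\ge\frac1{pC^*}.$$

Add these inequalities for $k=1,\,p+1,\dots,(r-1)p+1$ and use $\delta_1\le C^*$. This gives $\delta_n\le\delta_{rp+1}\le pC^*/(p+r)$. The bound on the distance follows from (4). ∎

The relative errors are thus bounded in terms of $p$ and $r$ alone. The number of strata, the costs and the variances do not enter.

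The allocation (5) also provides a stopping rule. It can be accumulated during a cycle, it satisfies every constraint in (1), and

$$C(m^{(n+p)})\le C^*\le C(y^{(n)}).$$

By the theorem, both outer quantities tend to $C^*$. A program may stop when they agree to the desired tolerance and report $y^{(n)}$.

These statements, like Bethel's theorem, concern the exact maximization (3). They do not cover the grid search by which his PASCAL program approximates it.

## CONCLUSIONS

With exact line searches, Bethel's algorithm converges to the solution of (1) from every starting point in $K$, whether or not some coefficients are zero. The proof comes down to the chain of inequalities (6), which holds because the stratum-by-stratum maximum over a cycle is feasible. The same chain supplies a rate of convergence that does not depend on the survey data.
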